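# Existence of quadratic convex reformulations for functions with strictly convex growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic convex reformulation expresses a function as the optimal value of a mixed-integer program with linear constraints and a convex quadratic objective. Jeroslow and Lowe determined what can be expressed when the objective is linear. We prove a quadratic counterpart for rational data and unbounded integer variables. Three conditions are always necessary: the function consists of finitely many periodic families of convex quadratic pieces, it is midpoint convex along a lattice, and its quadratic growth does not depend on the starting point. We prove that they are sufficient when the growth is strictly convex. In that case $n$ general integer variables, together with binary variables, suffice for a function of $n$ variables. For objectives that are strongly convex in the original variables, we also characterize the functions that have a reformulation with $k$ binary variables and no other integer variables. As an application, a positive definite objective allows linear on–off constraints with positive fixed costs to be modeled exactly without any big-M bound.

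*Keywords:* Integer programming; Quadratic convex reformulation; Representability; On–off constraint; Piecewise isometry

## 1. Introduction

We ask which functions $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, can be written as

$$F(x)=\inf_{w,y}\{q(x,w,y)\mid (x,w,y)\in\Pi,\ y\in\mathbb Z^m\},\tag{1}$$

where $\Pi$ is a rational polyhedron and $q$ is a convex quadratic function with rational coefficients. We call such a function *representable*. These are the objectives that can be passed, exactly and on their whole domain, to a solver for convex mixed-integer quadratic programming (MIQP).

The question comes from the quadratic convex reformulation (QCR) of Wu, Li, and Jiang (2019). They minimized $x^TQx+c^Tx+h^Ty$, with $Q\succ0$, under the on–off constraints $a_i-b_iy_i\le A_ix$. They introduced auxiliary variables and added a quadratic function that has to vanish only at optimal solutions. Problem (1) is the general form of this idea: $q$ must agree with $F$ only after the auxiliary variables have been optimized. Our purpose is to find out how far the idea reaches.

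For a positive integer $K$, put $\Lambda=K\mathbb Z^n$ and consider three conditions.

- **(A)** There are finitely many *blocks* $(V_j,\sigma_j,q_j)$, each consisting of a nonempty rational polytope, a rational polyhedral cone and a rational convex quadratic function, such that
$$F(x)=\min_j\ \min\{q_j(v,u)\mid x=v+u,\ v\in V_j,\ u\in\sigma_j\cap\Lambda\}.$$
- **(B)** $2F(x)\le F(x-u)+F(x+u)$ for all $x\in\mathbb R^n$ and $u\in\Lambda$.
- **(C)** For each $u\in\Lambda$, the limit $G(u)=\lim_{N\to\infty}F(x+Nu)/N^2$ over integers $N$ exists in $[0,\infty]$ and is the same for all $x\in\operatorname{dom}F$.

Condition (A) is a finiteness condition. The cones may differ from block to block, and $F$ may be discontinuous. We call $G$ the *growth* of $F$. It is *strictly convex* if $2G(r)<G(r-u)+G(r+u)$ whenever $r,u\in\Lambda$, $u\ne0$ and the right side is finite.

**Theorem 1.** *(a) Every representable function satisfies (A)–(C) for some $K$.*

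*(b) If $F$ satisfies (A)–(C) for some $K$ and its growth is strictly convex, then $F$ is representable. All but $n$ of the integer variables can be taken binary.*

Say that $q$ is *strongly convex in $x$* if $q-\varepsilon\|x\|^2$ is convex for some $\varepsilon>0$. Part (a), applied to $F-\varepsilon\|x\|^2$, then shows that the growth is strictly convex. The hypothesis in (b) therefore plays the role of $Q\succ0$. It cannot simply be dropped (Example 1).

The second theorem counts binary variables. A function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of rational polyhedra, on each of which it is a rational polynomial of degree at most two.

**Theorem 2.** *A function has a reformulation (1) with $k$ binary variables, no other integer variables, and an objective strongly convex in $x$ if and only if it is the minimum of at most $2^k$ strictly convex PLQ functions with the same growth.*

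These theorems show that curvature in the objective can replace a big-M bound. For rational $Q\succ0$ and $h>0$, the function
$$x^TQx+c^Tx+\sum_ih_i\mathbf 1[A_ix<a_i]$$
is representable on all of $\mathbb R^n$, although binary variables alone cannot represent it when some $A_i\neq 0$. For this function we give a reformulation with a linear number of variables and constraints. The general constructions come with no polynomial size bound.

Section 2 reviews earlier work. Section 3 proves Theorem 1(a). Section 4 constructs a reformulation of the growth function, and Section 5 uses it to prove Theorem 1(b). Section 6 proves Theorem 2 and treats on–off constraints. Section 7 concludes.

*Notation:* All polyhedra, hyperplanes and coefficients in formulations are rational, and all cones are polyhedral. A *cell* of a finite hyperplane arrangement is the closure of a nonempty set of points with a common sign vector. We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The letter $C$ denotes positive constants that may change from line to line.

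## 2. Related reformulations

Hammer and Rubin (1970) convexified binary quadratic programs by adding multiples of $y_i^2-y_i$. Billionnet, Elloumi, and Lambert (2012) handled bounded integer variables through binary expansion. Wu et al. (2019) added terms built on $z(z-t)$, where $t$ is affine and $z\ge\max\{t,0\}$, so that minimization forces $z=t_+$. We use this device in Sections 5 and 6.

Jeroslow and Lowe (1984) proved that the sets with a rational mixed-integer linear formulation are the finite unions of polytopes plus a finitely generated integer cone. Del Pia and Poskin (2018, 2019) allowed one convex quadratic inequality. They treated general integer variables when the inequality is ellipsoidal, and binary variables otherwise. The epigraph of a quadratic objective is not ellipsoidal, so these results do not cover (1) with unbounded integers.

Lubin, Vielma, and Zadik (2022) studied arbitrary convex constraints and introduced a midpoint obstruction, to which (B) is related in spirit. Xu, Wei, and Yu (2026) treated compact sets in that setting. Hempel, Goulart, and Lygeros (2012) solved a different inverse problem, in which the minimizer of a continuous quadratic program is prescribed instead of its value.

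We use the following standard facts.

- **(F1)** A quadratic function that is bounded below on a nonempty polyhedron attains its minimum (Frank & Wolfe, 1956).
- **(F2)** The projection of a polyhedron is a finite union of polyhedra, over each of which there is an affine section. Apply this to the optimality conditions of a convex quadratic program in which some variables are parameters and the value is never $-\infty$. It follows that the feasible parameters form a finite union of polyhedra, on each of which some optimal solution is affine in the parameters.
- **(F3)** The zeros of a nonnegative quadratic function on a polyhedron form a finite union of polyhedra. Indeed, a zero in the relative interior of a face is a critical point on the affine hull of that face.
- **(F4)** A rational positive semidefinite form is a sum of squares of rational linear forms, by diagonalization and the four-square theorem.
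- **(F5)** A fan of pointed rational cones has a refinement in which every cone is generated by part of a basis of $\Lambda$ (Cox, Little, & Schenck, 2011, Theorem 11.1.9).

A convex PLQ function $f$ satisfies $|f(x)-f(x')|\le C(1+\|x\|+\|x'\|)\|x-x'\|$ on its domain. Its growth is therefore independent of the starting point, and is finite exactly on the recession cone of the domain.

## 3. Necessary conditions

Let $F$ be given by (1). Write $\xi=(x,w,y)\in\mathbb R^d$ and $q(\xi)=\|L\xi\|^2+\ell(\xi)$ with $\ell$ affine. Let $\overline F$ be the value function of the continuous relaxation. It never equals $-\infty$. Otherwise $\Pi$ would have an integer recession direction with zero $x$-part along which $q$ decreases linearly, and $F$ would take the value $-\infty$. By (F2), $\overline F$ is a convex PLQ function.

We use the exchange argument behind the proximity theorem of Granot and Skorin-Kapov (1990). Consider the arrangement defined by the rows of the constraint matrix, the rows of $L$ and the coordinates of $\xi$. Choose finitely many integer generators for each of its cones, and let $\mathcal G$ be the set of all of them.

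For $\xi,\xi'\in\Pi$, write $\xi'-\xi=\sum_i\mu_ig_i$, with $\mu_i>0$ and at most $d$ distinct generators $g_i$ of one cone. If $\eta=\sum_i\nu_ig_i$ and $0\le\nu_i\le\mu_i$, then $\xi+\eta$ and $\xi'-\eta$ lie in $\Pi$, and

$$q(\xi+\eta)+q(\xi'-\eta)=q(\xi)+q(\xi')-2\langle L\eta,L(\xi'-\xi-\eta)\rangle\le q(\xi)+q(\xi').\tag{2}$$

Take $\xi$ feasible in (1), take $\xi'=\xi^*(x)$ optimal for the relaxation at the same $x$, and put $\nu_i=\lfloor\mu_i\rfloor$. The $g_i$ then have zero $x$-part. Thus $\xi+\eta$ is feasible, lies within a constant distance of $\xi^*(x)$, and by (2) is no worse than $\xi$. The infimum in (1) is therefore attained within a constant distance of $\xi^*(x)$, and

$$\overline F(x)\le F(x)\le\overline F(x)+C(1+\|L\xi^*(x)\|),\qquad x\in\operatorname{dom}F.\tag{3}$$

**Proof of Theorem 1(a).** We show that each condition holds for every sufficiently divisible $K$.

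(A) By (F2), cover $\operatorname{dom}\overline F$ by polyhedra $X_i$ carrying an affine relaxed optimum, with $y$-part $y_i(x)$. Cover the projection of $\Pi$ to $(x,y)$ by polyhedra $Y_l$ carrying an affine optimal choice $w_l(x,y)$. By proximity, it suffices to minimize $q(x,w_l(x,y),y)$ over the points with integer $y$ in the polyhedra
$$\Pi_{il}=\{(x,y)\in Y_l\mid x\in X_i,\ \|y-y_i(x)\|_\infty\le C\}.$$
The recession cone of a nonempty $\Pi_{il}$ is $\{(u,Wu)\mid u\in\sigma\}$ for some cone $\sigma$, where $W$ is the linear part of $y_i$. Let $KW$ be integral. Then $\Pi_{il}$ is a polytope plus the set of integer vectors $\{(u,Wu)\mid u\in\sigma\cap\Lambda\}$. The points of this polytope with integer $y$ form finitely many polytopes $V\times\{y'\}$. Substituting $(x,y)=(v+u,y'+Wu)$ in the objective gives one block for each.

(B) For a subset of $\mathcal G$, let $u_i$ be the $x$-parts of its members, $U$ their span and $\Gamma$ the lattice they generate. There are constants $K_0$ and $C_0\ge\max\{1,d\max_{g\in\mathcal G}\|g\|\}$ such that, for every subset:

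- $K_0\mathbb Z^n\cap U\subseteq\Gamma$;
- integer vectors outside $U$ have distance at least $1/C_0$ from $U$;
- for $u\in\Gamma$ and real $t_i$, there are integers $\nu_i$ with $u=\sum\nu_iu_i$ and $|\nu_i-t_i|\le C_0(1+\|u-\sum t_lu_l\|)$.

For the last item, round the $t_i$ and expand the remainder in a fixed basis of $\Gamma$. Put $B_0=1$ and $B_{l+1}=2C_0(1+C_0B_l)$. Let $K>C_0^2B_d$ be a multiple of $K_0$.

Take $u\in\Lambda$ with $x\pm u\in\operatorname{dom}F$. Let $\xi,\xi'$ be optimal at $x-u$ and $x+u$, and decompose $\xi'-\xi$ as above. One of the intervals $(B_l,B_{l+1}]$, $0\le l\le d$, contains no $\mu_i$. Consider the subset $I=\{i\mid\mu_i>B_{l+1}\}$. Since $2u=\sum_i\mu_iu_i$,
$$\Big\|u-\sum_{i\in I}\tfrac12\mu_iu_i\Big\|\le C_0B_l<K/C_0 .$$
Hence $u\in U$, and so $u\in\Gamma$. We obtain integers $\nu_i$, $i\in I$, with $u=\sum\nu_iu_i$ and $|\nu_i-\mu_i/2|\le B_{l+1}/2<\mu_i/2$. Set the other $\nu_i$ to zero. Both $\xi+\eta$ and $\xi'-\eta$ are feasible at $x$, and (2) gives (B).

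(C) If $u$ is not a recession direction of $\operatorname{dom}\overline F$, the limit is $+\infty$. Otherwise $u$ lifts to a recession direction of $\Pi$. By (F2), for sufficiently divisible $K$ every such $u\in\Lambda$ has an integer lift. Then $x+Nu\in\operatorname{dom}F$, and (3) gives $F(x+Nu)=\overline F(x+Nu)+O(N)$. So $F$ has the growth of $\overline F$. □

**Example 1.** Let $F(x)=0$ on the even integers, $F(x)=x$ on the odd integers, and $F=+\infty$ elsewhere. Conditions (A)–(C) hold with $K=2$ and $G=0$. In a reformulation, $L\xi^*(x)$ would be constant on the unbounded pieces of $\overline F$. By (3), $F$ would be within a constant of a convex function on $\mathbb Z$, which is false. So $F$ is not representable. By Theorem 1(b), $F+\varepsilon x^2$ is representable for every rational $\varepsilon>0$.

**Example 2.** Let $F(x)=\|x\|^2$ on $\mathbb Z^n$ and $F=+\infty$ elsewhere. Each $y$ in a reformulation serves at most one $x$. By proximity, each $x$ is served by some $y$ of size $O(1+\|x\|)$. Counting shows that $n$ unbounded integer variables are needed, so the number $n$ in Theorem 1(b) cannot be lowered.

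## 4. Reformulation of the growth function

The goal of this section is Proposition 1, which writes a strictly convex piecewise quadratic form as the value of a least-norm problem over a cone. We first need some geometry.

### 4.1. Folds

A *fold* is a map $\Phi:\mathbb R^N\to\mathbb R^{N'}$ such that every polytope is a finite union of polytopes on which $\Phi$ is a rational affine isometry. Folds are 1-Lipschitz and are closed under composition. An example is the *sawtooth*, which replaces each coordinate by its distance to $\delta\mathbb Z$ for a rational $\delta>0$.

We use the following *rigidity*: a 1-Lipschitz map that preserves the distances among points $a_i$ is an affine isometry on their convex hull. Indeed, for a convex combination $z=\sum\lambda_ia_i$,
$$\sum\lambda_i\|\Phi z-\Phi a_i\|^2=\Big\|\Phi z-\sum\lambda_i\Phi a_i\Big\|^2+\sum\lambda_i\|z-a_i\|^2,$$
so the first term on the right vanishes.

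The next lemma is due to Brehm (1981). We recall his construction because we need it to be rational.

**Lemma 1.** *Let $a_1,\dots,a_r\in\mathbb Q^N$ and $b_1,\dots,b_r\in\mathbb Q^{N'}$, with $N'\ge N$ and $\|b_i-b_j\|\le\|a_i-a_j\|$ for all $i,j$. Then some bounded fold maps every $a_i$ to $b_i$.*

**Proof.** For $r=1$ use a translated sawtooth. Suppose $\Phi$ works for the first $r-1$ points, and put
$$\Omega=\{z\mid\|\Phi z-b_r\|^2-\|z-a_r\|^2>0\}.$$
If $\Omega$ is empty, we are done. Otherwise it is bounded, open and star-shaped about $a_r$, and it contains none of the earlier points. Its defining function is affine on each piece of $\Phi$. So $\partial\Omega$ is a finite union of polytopes $S$ on which $\Phi$ is isometric.

Redefine the map on $\overline\Omega$ by
$$a_r+t(z-a_r)\mapsto b_r+t(\Phi z-b_r),\qquad z\in\partial\Omega,\ 0\le t\le1.$$
Two boundary points on the same ray give the same map, by the equality case of the triangle inequality. The new map agrees with $\Phi$ on $\partial\Omega$ and is a rational isometry on each $\operatorname{conv}(a_r,S)$. □

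The next lemma folds all directions normal to a cell almost onto one ray.

**Lemma 2.** *Given finitely many polytopes of dimension at most $k$ in $\mathbb R^N$, there is an arrangement in which each is a union of cells and which has the following property. For every $\eta>0$ there is a fold $\Phi$ such that*
$$\|\Phi(z+e+w)-\Phi(z+e'+w')\|^2\le\|e-e'\|^2+(\|w\|-\|w'\|)^2+2\eta\|w\|\|w'\|.\tag{4}$$
*Here $z$ is any relative interior point of a $k$-dimensional cell $E$ of these polytopes, $U$ is the direction space of $E$, and $e,e'\in U$ and $w,w'\in U^\perp$ are sufficiently small.*

**Proof.** Take affine functions defining the polytopes and their affine hulls. Add $\alpha+\beta$ and $\alpha-\beta$ for every pair $\alpha,\beta$ of them. The nonconstant functions define the arrangement. In each $k$-cell $E$ of the polytopes choose a rational relative interior point $c_E$.

We claim that if $p\notin E$ lies in another such cell $E'$, then some hyperplane strictly separates $p$ from $c_E$. This is clear if $p\in\operatorname{aff}E$. Otherwise choose $\alpha$ vanishing on $E$ with $\alpha(p)\neq0$, and $\beta$ vanishing on $E'$ but not identically on $E$. Then $\beta(c_E)\ne0$, and one of $\alpha\pm\beta$ has opposite signs at $p$ and $c_E$.

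Let $\rho_1,\dots,\rho_h$ be the folds that reflect one side of a hyperplane onto the other. Repeat some of them so that $h$ is a square. The fold $\Phi_0=h^{-1/2}(\rho_1,\dots,\rho_h)$ is isometric on cells. It strictly decreases the distance between strictly separated points.

For each $E$ with $U^\perp\ne\{0\}$, choose finitely many nonzero rational vectors $\omega\in U^\perp$ of equal length, such that every $w\in U^\perp$ satisfies $\langle w,\omega\rangle\ge(1-\eta/4)\|w\|\|\omega\|$ for one of them. Rational reflections of a single vector provide such a set. Choose $f_E\in\mathbb Q^4$ of that same length. Prescribe
$$p\mapsto(\Phi_0p,0)\quad\text{for the vertices $p$ of each $E$},\qquad c_E+\delta\omega\mapsto(\Phi_0c_E,\delta f_E).$$
The distances from $c_E+\delta\omega$ to the vertices of $E$ are preserved. By the claim, no distance increases if $\delta$ is a small positive rational. Let $\Phi$ be an extension from Lemma 1. By rigidity it is an affine isometry on every $\operatorname{conv}(E,c_E+\delta\omega)$ and on $E$.

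Near $z$ write $\Phi(z+a)=\Phi z+T(a)$, with $T$ positively homogeneous. The map $T$ preserves norms and is 1-Lipschitz, so $\langle Ta,Tb\rangle\ge\langle a,b\rangle$. It is linear on $U$, so equality holds for $b\in U$. Hence $T(e+w)=Te+\tilde w$, with $\tilde w\perp TU$ and $\|\tilde w\|=\|w\|$.

For $w\ne0$, take $b=\omega$ as above. Since $T\omega=(0,f_E)$, the unit vector along $\tilde w$ is within $\sqrt{\eta/2}$ of the unit vector along $(0,f_E)$. Two such unit vectors have squared distance at most $2\eta$, which gives (4). □

A function of two vector arguments is *biaffine* if it is affine in each.

**Lemma 3.** *Consider finitely many triples $(S,S',D)$, where $S,S'\subset\mathbb R^N$ are polytopes and $D(z,z')-\|z-z'\|^2$ is a rational biaffine function. Suppose that on $S\times S'$ we have $D\ge0$, with strict inequality when $z\ne z'$. Then one fold $\Phi$ satisfies $\|\Phi z-\Phi z'\|^2\le D(z,z')$ on $S\times S'$ for every triple.*

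**Proof.** For each triple let $Z=\{z\in S\cap S'\mid D(z,z)=0\}$. Call $z\in Z$ *good* if $D(z_1,z_2)\ge\|z_1-z_2\|^2$ near $(z,z)$ in $S\times S'$, and *bad* otherwise. Suppose that the bad points of each triple lie in a finite union $B\subseteq Z$ of polytopes of dimension at most $k$. By (F3) this holds for some $k$. We use induction on $k$, for all $N$ at once.

If there are no bad points, compactness gives a positive lower bound for $D$ on the pairs with $D(z,z')<\|z-z'\|^2$. A sawtooth with small $\delta$ then works.

For the inductive step, take the arrangement of Lemma 2 for all the sets $B$. Fix a triple and a $k$-cell $E\subseteq B$, with direction space $U$. For $z\in\operatorname{ri}E$ expand
$$D(z+a,z+b)=l_z(a)+l'_z(b)+H(a,b),\qquad H(a,b)=\|a\|^2+\|b\|^2-2\beta(a,b),$$
where $l_z,l_z'$ are linear and $\beta$ is bilinear.

The tangent cones of $S$ and $S'$ at $z$ do not depend on $z\in\operatorname{ri}E$, and $l_z,l'_z$ are nonnegative on them. Let $Y,Y'$ be the faces of these cones on which $l_z,l_z'$ vanish. Both contain $U$. They do not depend on $z$ either, because a nonnegative affine function on $\operatorname{ri}E$ vanishes everywhere or nowhere.

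For $a\in Y$ and $e\in U$, the identity $l_{z+e}(a)-l_z(a)=2\langle a,e\rangle-2\beta(a,e)$ now gives $\beta(a,e)=\langle a,e\rangle$. The same argument applies to $Y'$. Splitting $a=e+w\in Y$ and $b=e'+w'\in Y'$ along $U$ and $U^\perp$, we get
$$H(a,b)=\|e-e'\|^2+\|w\|^2+\|w'\|^2-2\beta(w,w').\tag{5}$$

We claim that for some $\eta>0$, all unit vectors $w\in Y\cap U^\perp$ and $w'\in Y'\cap U^\perp$ satisfy
$$\beta(w,w')\le\max\{\langle w,w'\rangle,\,1-\eta\}.\tag{6}$$
Otherwise there are pairs with $\beta(w_i,w_i')>\langle w_i,w_i'\rangle$ that converge to a pair with $\beta(w,w')\ge1$. For a small fixed $\delta>0$ we have $D(z+\delta w,z+\delta w')=2\delta^2(1-\beta(w,w'))\le0$. Thus $w=w'$ and $z+\delta w\in Z$. This point is outside $B$, because $B$ coincides with $E$ near $z$. So it is good, which gives $\beta(w_i,w_i')\le\langle w_i,w_i'\rangle$ for large $i$. This contradiction proves (6).

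Choose one $\eta$ for all triples and cells, and take $\Phi$ from Lemma 2. By (4)–(6) and the Lipschitz property, the function
$$\Delta(a,b)=H(a,b)-\|\Phi(z+a)-\Phi(z+b)\|^2$$
is nonnegative for small $(a,b)\in Y\times Y'$. A general pair of tangent directions is within $C(l_z(a)+l'_z(b))$ of $Y\times Y'$, as one sees by expanding in generators. On a ball of radius $\rho$ about the origin, $\Delta$ has Lipschitz constant $O(\rho)$. Hence $l_z(a)+l_z'(b)+\Delta(a,b)\ge0$ for all small tangent directions. The desired inequality therefore holds near $(z,z)$ for every $z\in Z$ outside the cells of $B$ of dimension less than $k$.

Finally, cut $S$ and $S'$ into polytopes on which $\Phi$ is isometric, and transport $D$ to each pair of their images. The new triples satisfy the hypotheses of the lemma. Their bad points lie in images of the lower-dimensional cells of $B$. The induction hypothesis gives a second fold, which we compose with $\Phi$. □

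### 4.2. A least-norm representation

**Proposition 1.** *Let $G$ be a function on a finite union of cones $X_j$. Suppose that on each $X_j$ it is strictly convex and is given by rational quadratic forms on finitely many subcones. Then there is a continuous rational piecewise linear map $\varphi$ on the union such that $\|\varphi\|^2=G$ and*
$$G\Big(\sum_ia_i\Big)\le\Big\|\sum_i\varphi(a_i)\Big\|^2\tag{7}$$
*whenever all the $a_i$ lie in the same $X_j$.*

**Proof.** Keep only the subcones $\tau$ of full dimension in their $X_j$. By (F4), $G(a)=\|\alpha_\tau a\|^2$ on $\tau$, where $\alpha_\tau$ is rational, linear and injective on $\operatorname{span}\tau$. Give $\tau\cap[-1,1]^n$ the metric $\|\alpha_\tau(a-b)\|$. These metrics agree on overlaps, because they are determined by second derivatives of $G$ along segments.

We first construct a continuous piecewise affine map $\varphi$ on the union of these polytopes that is isometric on each of its pieces. Over the reals, such maps exist by theorems of Zalgaller and Krat (see Minemyer, 2015). To get a rational one, add the polytopes one at a time.

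The next polytope, with cone $\tau$, meets the earlier ones in finitely many polytopes on which $\varphi$ is isometric. Apply Lemma 3 to the images of all pairs of them, with $D=\|\alpha_\tau(a-b)\|^2$. After composition with the resulting fold, $\varphi$ is 1-Lipschitz on the whole intersection for the metric of $\tau$. Append zero coordinates if necessary. Lemma 1, applied to the vertices in the coordinates $\alpha_\tau a$, gives a map on the new polytope. By rigidity it extends $\varphi$.

Next, for $a\in\tau\subseteq X_j$ and $b\in X_j$ put
$$D(a,b)=G(a)+G(b)-2\langle\alpha_\tau a,\alpha_\tau b\rangle.$$
This is the gap at $b$ between $G$ and a supporting affine function at $a$. It is nonnegative, and positive for $a\ne b$. On a pair of pieces of $\varphi$ it differs from $\|\varphi(a)-\varphi(b)\|^2$ by a biaffine function. By Lemma 3 we may assume that $\|\varphi(a)-\varphi(b)\|^2\le D(a,b)$.

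Replace $\varphi$ by its tangent map $a\mapsto(\varphi(ta)-\varphi(0))/t$, with $t>0$ small. Now $\|\varphi\|^2=G$ on the cones, and the last inequality reads $\langle\varphi(a),\varphi(b)\rangle\ge\langle\alpha_\tau a,\alpha_\tau b\rangle$. Take $a=\sum a_i$ and sum over $b=a_i$. This gives $\langle\varphi(a),\sum\varphi(a_i)\rangle\ge\|\varphi(a)\|^2$, and (7) follows. □

## 5. New quadratic convex reformulation

In this section $F$ satisfies the hypotheses of Theorem 1(b). The blocks in (A) have different cones, whereas all parts of a formulation (1) share one recession cone. We shall extend every block to a common cone without letting it fall below $F$.

Let $Q_j(u)$ be the part of $q_j(v,u)$ that is quadratic in $u$ alone.

**Lemma 4.** *The formula $G(u)=\min\{Q_j(u)\mid u\in\sigma_j\}$ extends the growth to $\mathbb R^n$. Its domain $X$ is a cone, on which $G$ is given by rational quadratic forms on finitely many subcones. The function $G-\varepsilon\|\cdot\|^2$ is strictly convex on $X$ for some rational $\varepsilon>0$.*

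**Proof.** Let $u\in\Lambda$. If $u\in\sigma_j$, starting from $x\in V_j$ in (C) gives $G(u)\le Q_j(u)$. If $G(u)<\infty$, one pair $(j,v)$ attains $F(x+Nu)$ for infinitely many $N$. Then $u\in\sigma_j$ and $G(u)=Q_j(u)$. This proves the formula on $\Lambda$.

By (B) and homogeneity, $G$ is midpoint convex on $\mathbb Q^n$. It is lower semicontinuous, and rational points are dense in each $\sigma_j$, so it is convex on $\mathbb R^n$. In particular, $X=\bigcup\sigma_j$ is a convex polyhedral cone.

Take an arrangement through the origin in which each $\sigma_j$ is a union of cells, and a cell $\tau\subseteq X$ of dimension $\dim X$. On a chord of $\operatorname{ri}\tau$, the function $G$ is a convex minimum of quadratics. At a breakpoint $t_0$, two consecutive quadratics have the same value and slope. They differ by a multiple of $(t-t_0)^2$, and minimality on both sides makes them equal. So $G$ is a single quadratic on each chord. It agrees with some $Q_j$ on a relatively open set, hence on $\operatorname{ri}\tau$, and hence on $\tau$.

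This $Q_j$ is positive semidefinite on $\operatorname{span}X$. Strict convexity of the growth makes it positive on the nonzero rational vectors there, so it is positive definite there. Subtracting a small multiple of $\|\cdot\|^2$ preserves this and does not change the jumps in slope. □

Let $\varphi$ be the map of Proposition 1 for $G-\varepsilon\|\cdot\|^2$ on $X$. By (F3), each set $Z_j=\{u\in\sigma_j\mid Q_j(u)=G(u)\}$ is a finite union of cones. Choose linear forms $n_1,\dots,n_h$, including the coordinates, in whose arrangement every $\sigma_j$, every $Z_j$ and every linear piece of $\varphi$ is a union of cells.

Refine the cells in $X$ by (F5) to a fan $\Sigma$, with ray generators $r_1,\dots,r_s\in\Lambda$. Each $u\in X$ has a unique expansion $u=\sum\kappa_i(u)r_i$ with nonnegative coefficients supported on a cone of $\Sigma$. The functions $\kappa_i$ are Lipschitz on $X$ and integral on $X\cap\Lambda$. For an index set $I$ put
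$$u_I=\sum_{i\in I}\kappa_i(u)r_i,\qquad d_I(u)=\sum_{i\notin I}\kappa_i(u).$$

**Lemma 5.** *Let $V\subseteq\operatorname{dom}F$ be bounded. For $v\in V$, the function $g_v(u)=F(v+u)-G(u)$ is finite on $X\cap\Lambda$ and satisfies*
$$g_v(u)\le g_v(u_I)+C\,d_I(u),\tag{8}$$
*with $C$ independent of $v$, $u$ and $I$.*

**Proof.** By (C), $F(v+2^lu)$ is finite for large $l$. Repeated use of (B) shows that $F(v+u)$ is finite.

For (8) it suffices to show that $g_v(u+r)-g_v(u)\le C$ when $u\in\tau\cap\Lambda$ and $r=r_i$ is a generator of the same cone $\tau\in\Sigma$. For $M,N\ge0$ write
$$G(Mu+Nr)=M^2G(u)+MN\beta+N^2G(r).$$
By (A), the function $b\mapsto F(v+b)$ on $\Lambda$ is a minimum of *branches*
$$Q_j(b)+p^Tb+p_0,\qquad b+w\in\sigma_j .$$
There is one branch for each $j$ and each $w\in\Lambda$ with $v-w\in V_j$. The number of branches and the sizes of $w$, $p$ and $p_0$ are bounded uniformly over $V$.

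Consider $\gamma(N)=g_v(u+Nr)$ for $N\ge0$. By (B), its second differences are at least $-2G(r)$. The range of $N$ splits into boundedly many intervals, on each of which one branch is optimal. A branch with $r\notin\sigma_j$ is available only for $N\le C$, since $\kappa_i(u+Nr)\ge N$ while $\kappa_i$ vanishes on $\sigma_j$. A branch with $r\in\sigma_j$ has $Q_j(r)\ge G(r)$. So only boundedly many second differences are negative, and
$$\gamma(1)-\gamma(0)\le C+\liminf_{N\to\infty}\gamma(N)/N.\tag{9}$$

To bound the last term, define for integers $M\ge0$
$$H(M)=\lim_{N\to\infty}\frac{F(v+Mu+Nr)-N^2G(r)}{N}.$$
One branch is optimal for all large $N$, and it has $Q_j(r)=G(r)$ by (C). So the limit is finite and $H(0)\le C$. By (B), $H$ is a convex sequence.

For each integer $l\ge1$, some branch is optimal at infinitely many multiples of $u+lr$. Fix a branch that occurs for infinitely many $l$. Then $Q_j(u+lr)=G(u+lr)$ for these $l$, so $Q_j=G$ on the cone generated by $u$ and $r$. The polyhedron $\{(M,N)\ge0\mid Mu+Nr+w\in\sigma_j\}$ has all these $(1,l)$ as recession directions, and hence also $(0,1)$. For every large $M$ it therefore contains $(M,N)$ for all large $N$. Thus $H(M)\le M\beta+p^Tr$ for large $M$.

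Convexity now gives $H(1)-H(0)\le\beta$. So $\lim\gamma(N)/N=H(1)-\beta\le C$, and (9) completes the proof. □

**Lemma 6.** *The blocks in (A) can be chosen so that each $\sigma_j$ is a cell of the above arrangement and $Q_j=G$ on $\sigma_j$.*

**Proof.** Fix a block, a point $v\in V_j$, and $u\in\tau\cap\Lambda$ with $\tau\in\Sigma$ and $\tau\subseteq\sigma_j$. The form $E=Q_j-G$ is nonnegative on $\tau$, and its zero set there is a union of faces. Among these faces choose one, with index set $I$, that minimizes $d=d_I(u)$.

Suppose $d>0$. The indices with $\kappa_i(u)\ge d/(n+1)$ span a face that is not contained in $Z_j$, by the minimality of $d$. So $E$ has no zero on the part of $\tau$ where these coordinates are at least one. By (F1) and scaling, $E(u)\ge d^2/C$.

On the other hand, (8) and $F(v+u_I)\le q_j(v,u_I)$ give
$$F(v+u)\le q_j(v,u)-E(u)+Cd.$$
So the block can attain $F$ at $(v,u)$ only if $d$ is bounded. In that case $u=b+u_I$, where $b$ belongs to a fixed finite subset of $\sigma_j\cap\Lambda$ and $u_I$ lies in a cell $\sigma\subseteq Z_j$. Replace the block by its restrictions $(V_j+b,\ \sigma,\ q_j(v-b,u+b))$, over all such $b$ and $\sigma$. □

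From now on we use the blocks of Lemma 6. For a small rational $\delta>0$, (F4) gives a rational matrix $L$ with $\|Lu\|^2=\varepsilon\|u\|^2-\delta^2\sum_ln_l(u)^2$. Define
$$\psi(u)=\big(\varphi(u),\ Lu,\ (\delta\,n_l(u)_+)_l,\ (\delta\,n_l(u)_-)_l\big).$$
This map is linear on cells, and $\|\psi\|^2=G$. Let $R$ and $W$ be the matrices with columns $r_i$ and $\psi(r_i)$. By (7) and the inequality $a^2+b^2\ge(a-b)^2$ for $a,b\ge0$,
$$\|W\mu\|^2\ge G(R\mu),\qquad\mu\in\mathbb R^s_+ .\tag{10}$$

Completing the square in $u$ over $\operatorname{span}\sigma_j$ gives
$$q_j(v,u)=\|\psi(u)+o_j(v)\|^2+c_j(v),\qquad u\in\sigma_j .$$
Here $o_j$ is rational and affine, with values in $\operatorname{span}\psi(\sigma_j)$. The rational quadratic $c_j$ is convex, since it is a partial minimum of $q_j$.

Let $e_j$ be the 0–1 vector that selects those coordinates $\delta\,n_l(\cdot)_\pm$ of $\psi$ which vanish identically on $\sigma_j$. It is orthogonal to $\psi(\sigma_j)$. A generator $r_i\notin\sigma_j$ violates a sign condition of that cell, so $\langle e_j,\psi(r_i)\rangle>0$. For a parameter $T$ put
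$$\Theta_j(v,\mu)=\|W\mu+o_j(v)+Te_j\|^2-T^2\|e_j\|^2+c_j(v).$$
The constant shift $Te_j$ inside the square charges a linear penalty for leaving $\sigma_j$. A binary variable can switch this shift on or off with no bound on $\mu$.

**Proposition 2.** *For all sufficiently large $T$,*
$$F(x)=\min_j\ \min\{\Theta_j(v,\mu)\mid x=v+R\mu,\ v\in V_j,\ \mu\ge0,\ R\mu\in\Lambda\}.$$

**Proof.** Fix $j$ and let $I=\{i\mid r_i\in\sigma_j\}$. If $\mu$ is supported on $I$, then $\Theta_j(v,\mu)=q_j(v,R\mu)$. So every value of the block occurs on the right side. It remains to show that $\Theta_j(v,\mu)\ge F(v+u)$ whenever $u=R\mu\in\Lambda$.

Put $u'=\sum_{i\in I}\mu_ir_i$ and $t=\sum_{i\notin I}\mu_i$. Since $d_I(u')=0$ and the $\kappa_i$ are Lipschitz, both $d_I(u)$ and $\|u_I-u'\|$ are at most $Ct$. The function $\ell_v=q_j(v,\cdot)-Q_j$ is affine, with slope bounded over $V_j$. By (8),
$$F(v+u)\le G(u)+\ell_v(u_I)+Cd_I(u)\le G(u)+\ell_v(u')+Ct.$$
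Expanding the square and using (10) gives
$$\Theta_j(v,\mu)\ge G(u)+\ell_v(u')-Ct+2T\sum_{i\notin I}\mu_i\langle e_j,\psi(r_i)\rangle.$$
The constants do not depend on $T$, and the inner products are positive. A large $T$ therefore gives the required inequality. □

**Proof of Theorem 1(b).** Fix a large rational $T$. By Proposition 2, $F(x)$ is the value of the convex MIQP

$$\begin{aligned}
\min\ \ &\Big\|W\mu+\sum_j\big(o_j(v_j)-(1-\lambda_j)o_j(0)+T\lambda_je_j\big)\Big\|^2\\
&\quad+\sum_j\big(c_j(v_j)-(1-\lambda_j)c_j(0)-T^2\|e_j\|^2\lambda_j\big)\\
\text{s.t.}\ \ &x=\sum_jv_j+R\mu,\quad R\mu=Ky,\quad\mu\ge0,\quad y\in\mathbb Z^n,\\
&v_j\in\lambda_jV_j,\quad\sum_j\lambda_j=1,\quad\lambda_j\in\{0,1\}.
\end{aligned}$$

The constraints $v_j\in\lambda_jV_j$ are linear, and they force $v_j=0$ when $\lambda_j=0$. □

## 6. Binary variables and on–off constraints

### 6.1. Reformulations with binary variables only

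**Proof of Theorem 2.** Given such a reformulation, minimize over $w$ only. The result is a convex PLQ function of $(x,y)$. Its nonempty slices at binary $y$ are strictly convex in $x$. They have the same growth, because growth in the direction $(u,0)$ does not depend on the starting point.

Conversely, let $F=\min_{j\le J}F_j$ with $J\le2^k$. For a small rational $\varepsilon>0$, the functions $f_j=F_j-\varepsilon\|x\|^2$ are still strictly convex and have a common growth. Let $\mathbf e_j$ be the $j$th unit vector of $\mathbb R^J$, and let $X_j$ be the closure of $\{(tx,t\mathbf e_j)\mid t>0,\ x\in\operatorname{dom}f_j\}$. Define
$$\widehat G(tx,t\mathbf e_j)=t^2f_j(x)+Mt^2 .$$
The cones $X_j$ meet in their common face $t=0$. There $\widehat G$ extends continuously by the common growth.

For large $M$, each quadratic piece of $\widehat G$ is positive definite on the span of its cone. Along a segment in $X_j$ with $t>0$, the jumps in slope are positive multiples of jumps of $f_j$, so they are nonnegative. Hence $\widehat G$ is strictly convex on each $X_j$.

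Take $\varphi$ from Proposition 1, and let $\mathcal K$ be the cone generated by its graph. Choose distinct vectors $y^j\in\{0,1\}^k$ and consider
$$\min\Big\{\|z\|^2-M+\varepsilon\|x\|^2\ \Big|\ (x,\lambda,z)\in\mathcal K,\ \sum_j\lambda_j=1,\ y=\sum_j\lambda_jy^j\in\{0,1\}^k\Big\}.$$
Integrality forces $\lambda=\mathbf e_j$ for some $j$. Then $(x,\lambda,z)$ is a sum of points of the graph over $X_j$. By (7), the minimum for this $j$ is $F_j(x)$, attained at $z=\varphi(x,\mathbf e_j)$. □

### 6.2. On–off constraints without a big-M bound

**Corollary 1.** *Let $Q\succ0$ be rational. Let $g:\mathbb R^n\to\mathbb R$ be a minimum of finitely many rational affine functions, each restricted to a polyhedron, and put $F(x)=x^TQx+g(x)$.*

*(a) $F$ is representable if and only if $|g(x)-g(x')|\le C(1+\|x-x'\|)$ for some $C$ and all $x,x'$.*

*(b) $F$ has a reformulation whose integer variables are all binary if and only if $g$ is continuous.*

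**Proof.** (a) Every polyhedron is a polytope plus the points of $\Lambda$ in its recession cone, so (A) holds for every $K$. Condition (C) holds with $G(u)=u^TQu$. Under the stated bound, the second difference in (B) is at least $2u^TQu-2C(1+\|u\|)$. This is positive for all nonzero $u\in\Lambda$ when $K$ is large, and Theorem 1(b) applies.

Conversely, assume (B), and let $u$ be $K$ times a coordinate vector. The second differences of $N\mapsto g(x+Nu)$ are bounded below, and only boundedly many are nonzero. The first differences at both ends are bounded. Hence $|g(x+u)-g(x)|\le C$ for all $x$. If $\|x-x'\|\le1$, a lattice translation of bounded length moves both points into a ball on which $g$ is affine. So $|g(x)-g(x')|\le C$, and the general bound follows.

(b) With binary variables only, $F$ is a minimum of finitely many convex PLQ functions whose domains have the same recession cone. These domains cover $\mathbb R^n$, so each equals $\mathbb R^n$. Thus $F$ is continuous.

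Conversely, a continuous $g$ is Lipschitz. Add to each of its affine functions a large multiple of the $\ell_\infty$-distance to the corresponding polyhedron. This writes $g$ as a minimum of finite convex piecewise affine functions, and Theorem 2 applies. □

Now let $b_i=+\infty$ in the problem of Wu et al. (2019), so that $y_i=1$ removes the constraint $A_ix\ge a_i$ entirely. Assume rational data, $h_i>0$ and $A_i\ne0$, and omit side constraints. As a function of $(x,y)$ on the feasible set, the objective is not representable. Condition (C) fails, because a direction with $A_iu<0$ is available when $y$ is the all-one vector and unavailable when $y_i=0$. After minimizing over $y$ we obtain

$$F(x)=x^TQx+c^Tx+\sum_ih_i\mathbf 1[A_ix<a_i].\tag{11}$$

By Corollary 1, this function is representable, but only with general integer variables. Thus no reformulation reproduces the problem at every pair $(x,y)$, while reformulations exist that do so at the optimal $y$. Here is an explicit one.

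**Proposition 3.** *Let $Q\succ0$ and $h>0$, and let $\theta>0$ be rational with $Q-\theta A^TA\succeq0$. Write $t_i=a_i-A_ix$. The function (11) is the value of the convex MIQP*

$$\begin{aligned}
\min_{y,z,s,k}\ \ &x^TQx+c^Tx+h^Ty+\sum_i\Big[2\theta z_i(z_i-t_i)+2h_i\big((1-y_i)z_i+s_i\big)+\frac{h_i^2}{\theta}(y_i^2-y_i)\Big]\\
\text{s.t.}\ \ &z_i\ge0,\quad z_i\ge t_i,\quad k_i\ge z_i,\quad s_i\ge0,\quad s_i\ge k_i-z_i-y_i,\\
&y_i\in\{0,1\},\quad k_i\in\mathbb Z .
\end{aligned}$$

*At every optimal solution the bracketed terms vanish and $y_i=\mathbf 1[A_ix<a_i]$.*

**Proof.** Up to an affine function, the objective equals
$$x^T(Q-\theta A^TA)x+\theta\sum_i\big[(z_i-t_i)^2+(z_i-h_iy_i/\theta)^2\big],$$
so it is convex. For fixed $x$ it separates over $i$.

If $y_i=1$, the bracket is nonnegative. It vanishes at $z_i=(t_i)_+$, $k_i=\lceil z_i\rceil$ and $s_i=0$, so the cost is $h_i$. If $y_i=0$, the bracket is at least $2h_ik_i\ge2h_i\lceil(t_i)_+\rceil$. This exceeds $h_i$ when $t_i>0$. When $t_i\le0$, the choice $z_i=k_i=s_i=0$ has cost zero. □

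Linear side constraints on $x$ can be added unchanged. The proposition concerns exactness only, and we make no claim about the strength of the continuous relaxation.

## 7. Conclusions

For rational data and strictly convex growth, conditions (A)–(C) decide whether a function has a quadratic convex reformulation. The pieces of the function need not have a common recession cone, as they must in the linear theory, because the curvature of the objective can penalize any departure from a piece. This is why on–off constraints need no big-M bound when the objective is positive definite.

We have not characterized the representable functions whose growth is not strictly convex. There the three conditions remain necessary, and Example 1 shows that they are not sufficient. It would also be useful to identify further classes, beyond Proposition 3, for which the reformulation has polynomial size.
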